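\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CAT}{\mathrm{CAT}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\prox}{prox}

\title{Faster minimax rates from the geometry of the domains\\ for saddle point problems with nonsmooth coupling function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider convex-concave saddle point problems on bounded domains and count the accesses to the coupling function. Computations with information already obtained are not counted. We bound the number of accesses by a sum of two terms, each determined by the geometry of one domain.

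Suppose first that the domains are finite-dimensional Euclidean sets with Gaussian widths $w_X,w_Y$. The coupling may be nonsmooth in $x$, and its gradient in $y$ is Lipschitz with constants $L_{yx},L_{yy}$. Then $\cO(K)$ function values and single steps of the OGAProx algorithm, started at suitable points, give a duality gap of order $(L_{yx}w_Xw_Y+L_{yy}w_Y^2)\ln K/K^2$. On simplices this is the rate $1/K^2$, up to logarithms, \emph{without} strong convexity or strong concavity.

If the partial functions of the objective are available, neither smoothness nor a linear structure is needed. On Hadamard spaces with diameters $D_X,D_Y$ the gap is of order $\omega(D_X/\sqrt K,D_Y/\sqrt K)$, where $\omega$ bounds the mixed differences of the objective. Negative curvature improves the rate. If a domain has curvature at most $-\kappa$ and $K$ exceeds a squared logarithm, its diameter can be replaced by $\kappa^{-1/2}$ up to a logarithmic factor. For deterministic methods we prove lower bounds that match up to logarithms, on simplices of dimension proportional to $K$ and, for every separately concave modulus, in infinite-dimensional flat and hyperbolic spaces.

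\medskip\noindent
\textbf{Keywords.} saddle point problem, convex-concave, nonsmooth coupling, acceleration, Gaussian width, Hadamard space, oracle complexity
\end{abstract}

\section{Introduction}

The usual benchmark for convex-concave saddle point problems is a duality gap of order $1/K$ after $K$ evaluations of the coupling function. It is attained by PDHG for bilinear couplings \cite{CP}, and by Mirror Prox \cite{Nem04} and APD \cite{HA} for smooth ones. With their algorithm OGAProx, Bo\c{t}, Csetnek and Sedlmayer \cite{BCS} showed that differentiability in one variable can be dropped if that variable is updated by a proximal step. Their faster rates require strong concavity. On high-dimensional Euclidean balls some additional hypothesis is unavoidable, because $1/K$ is optimal there even for bilinear problems \cite{Nem92,OX}.

These lower bounds leave other domains open, and two of the three applications in \cite{BCS} involve a simplex. Moreover, a proximal step makes sense in a metric space. We therefore ask which properties of the domains determine the rate.

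For matrix games with bounded entries, Karmarkar, O'Carroll and Sidford \cite{KOS} obtained the rate $K^{-3/2}$, up to logarithms, in terms of matrix-vector products; lower bounds are given in \cite{KS}. Their normalisation is weaker than the Euclidean one used in \cite{BCS} and here, so their bound and ours do not imply each other. On Riemannian manifolds, the extragradient rates of \cite{ZZS} deteriorate with negative curvature. Roux, Mart\'inez-Rubio and Pokutta \cite{RMP} nearly recovered the Euclidean rates for smooth problems by using implicit steps. Kohsaka \cite{Koh} studies the proximal point algorithm for saddle functions in general Hadamard spaces. In minimisation, a loss due to curvature is unavoidable with subgradient access \cite{CB}, but it disappears, and can turn into a gain, for horospherically convex functions \cite{CK}. Counting only the exchanges between the two variables corresponds to communication complexity, which is studied for smooth problems in \cite{LRS}.

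Our method rests on the following observation. On a product of two small balls the objective is almost separable, so a single step nearly solves the restricted problem. If the resulting value is high, the ball in the first domain can be discarded. If it is low, the ball in the second domain can be discarded. Every step thus makes progress in one of the domains, and the costs of exhausting them \emph{add up}. A nested scheme would multiply them.

Several ingredients are borrowed. Cutting with level sets goes back to \cite{LNN}, and accelerated level methods to \cite{Lan}. The movement estimate for Steiner points of nested sets is due to Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS}. For minimisation, Guzm\'an \cite{Guz} asked whether small domains allow faster rates. To our knowledge, Mart\'inez-Rubio, Guzm\'an and coauthors have recently addressed this by combining level sets with slowly moving centres, and we do not claim that combination as new. Our contribution is the additive principle for saddle point problems, the resulting rates, and the lower bound for general moduli.

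Below we state the problem, the algorithm and the results. Section~\ref{sec:prelim} collects geometric facts. Section~\ref{sec:cc} treats the convex-concave setting, and Section~\ref{sec:sc} adds strong concavity and convexity. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:ex} gives examples.

\subsection{Problem description}

We study
\[
\min_{x\in X}\max_{y\in Y}\Psi(x,y)
\]
under the following standing assumptions.
\begin{itemize}
\item $X$ and $Y$ are Hadamard spaces with diameters $D_X,D_Y\in(0,\infty)$. Bounded closed convex subsets of Hilbert spaces are examples.
\item $\Psi:X\times Y\to\R$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$.
\item The \emph{coupling modulus}
\[
\omega(a,b):=\sup_{d(x,x')\le a,\ d(y,y')\le b}\big|\Psi(x,y)-\Psi(x',y)-\Psi(x,y')+\Psi(x',y')\big|
\]
is finite for all $a,b\ge0$.
\end{itemize}
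Terms depending on one variable only do not affect $\omega$. Inserting midpoints shows that $\omega(2a,b)\le2\omega(a,b)$ and $\omega(a,2b)\le2\omega(a,b)$. We measure accuracy by the duality gap
\[
\Gap(\bar x,\bar y):=\sup_{y\in Y}\Psi(\bar x,y)-\inf_{x\in X}\Psi(x,\bar y),
\]
and we consider two kinds of access to $\Psi$.

\medskip\noindent
\textbf{(O) The setting of OGAProx.} Here $X$ and $Y$ are bounded closed convex subsets of Hilbert spaces and $\Psi(x,y)=\Phi(x,y)-g(y)$. The function $g$ is convex and lower semicontinuous with domain $Y$. For $y\in Y$, the function $\Phi(\cdot,y)$ is convex and lower semicontinuous with domain $X$. For $x\in X$, the function $\Phi(x,\cdot)$ is concave and Fr\'echet differentiable. There are $L_{yx}>0$ and $L_{yy}\ge0$ such that on $X\times Y$
\begin{equation}\label{eq:lip}
\norm{\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')}\le L_{yx}\norm{x-x'}+L_{yy}\norm{y-y'}.
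\end{equation}
We may evaluate $\Psi$, $\nabla_y\Phi$ and the proximal operators of $g$ and $\Phi(\cdot,y)$. Integration of \eqref{eq:lip} gives $\omega(a,b)\le L_{yx}ab$.

\medskip\noindent
\textbf{(S) Sections.} A query $x\in X$ returns the function $\Psi(x,\cdot)$, and a query $y\in Y$ returns the function $\Psi(\cdot,y)$. We call these functions \emph{sections}. For a bilinear coupling with known regularisers, a section amounts to one matrix-vector product.

\subsection{Algorithm}

The algorithm has two components. Only the first one accesses $\Psi$. We write $B(z,r)$ for a closed ball within the respective domain.

\begin{definition}
Let $\delta:(0,\infty)^2\to[0,\infty)$ satisfy $\delta(2a,2b)\le4\delta(a,b)$. A \emph{local step with error $\delta$} receives centres $(\hat x,\hat y)\in X\times Y$ and radii $a,b>0$. It returns a point $(x',y')\in X\times Y$, a lower semicontinuous convex $f:X\to\R$, an upper semicontinuous concave $h:Y\to\R$ and numbers $l,u$ such that
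\[
f\le\Psi(\cdot,y'),\qquad h\ge\Psi(x',\cdot),\qquad
f\ge l\text{ on }B(\hat x,a),\qquad h\le u\text{ on }B(\hat y,b),
\]
and $u-l\le\delta(a,b)$.
\end{definition}

\begin{definition}
The \emph{cutting game} with radius $r>0$ on a bounded Hadamard space $Z$ starts with an anchor $o\in Z$ and with $C_0:=Z$. In round $k\ge1$ the player names a centre $c_k\in Z$. The opponent answers with a lower semicontinuous convex function $\varphi_k:Z\to\R$ such that
\[
\varphi_k(o)\le3\qquad\text{and}\qquad\varphi_k\ge1\text{ on }B(c_k,r).
\]
We set $C_k:=\{z\in C_{k-1}:\varphi_k(z)\le0\}$, and the game ends when $C_k=\emptyset$. The \emph{cutting number} $N_Z(r)$ is the least number of rounds within which the player can force the end, for every anchor and every opponent.
\end{definition}

A \emph{certificate} is a tuple $(\bar x,\bar y,U,V)$ with $\Psi(\bar x,\cdot)\le U$ and $\Psi(\cdot,\bar y)\ge V$. Its \emph{size} $\Gamma:=U-V$ is at least $\Gap(\bar x,\bar y)\ge0$. A \emph{stage} with radii $(a,b)$ does nothing if $\Gamma=0$. Otherwise it updates the certificate as follows.
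\begin{enumerate}
\item Start a cutting game on $X$ with anchor $\bar x$ and radius $a$, and one on $Y$ with anchor $\bar y$ and radius $b$.
\item Until one game ends, repeat the following. Perform a local step at the two centres currently named, and answer exactly one game:
\[
\begin{array}{lll}
\text{if }U-l\le u-V: & s:=\max\{U-l,\Gamma/2\}, & \text{answer }3-2(U-f)/s\text{ on }X;\\[1mm]
\text{otherwise}: & s:=\max\{u-V,\Gamma/2\}, & \text{answer }3-2(h-V)/s\text{ on }Y.
\end{array}
\]
\item If the game on $X$ has ended, let $(y'_k,f_k,s_k)$ be the data of the steps that answered it. Put $V^+:=U-\frac32\max_ks_k$, choose convex weights with $\sum_k\lambda_kf_k\ge V^+$ on $X$, and replace $(\bar y,V)$ by $(\bigoplus_k\lambda_ky'_k,V^+)$.

If the game on $Y$ has ended, use its data $(x'_k,h_k,s_k)$. Put $U^+:=V+\frac32\max_ks_k$, choose convex weights with $\sum_k\lambda_kh_k\le U^+$ on $Y$, and replace $(\bar x,U)$ by $(\bigoplus_k\lambda_kx'_k,U^+)$.
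\end{enumerate}
Here $\bigoplus$ denotes a convex combination, defined in Section~\ref{sec:prelim}.

The \emph{two-sided cutting method} with target radii $(a,b)$ uses the least integer $I\ge0$ with $2^Ia\ge D_X$ and $2^Ib\ge D_Y$. One local step with arbitrary centres and radii $(2^Ia,2^Ib)$ provides the first certificate $(x',y',u,l)$. For $i=I-1,\dots,0$ the method then runs nine stages with radii $(2^ia,2^ib)$.

\subsection{Contribution}

\begin{enumerate}
\item We show that a gap of $4\delta(a,b)$ is reached at a cost which is additive in the cutting numbers of $X$ and $Y$ (Theorem~\ref{thm:add}).
\item We deduce the following bounds on the gap after $\cO(K)$ accesses (Theorem~\ref{thm:rates}).
\begin{enumerate}
\item In setting (O), for finite-dimensional domains with Gaussian widths $w_X,w_Y$, the gap is at most
\[
(4L_{yx}w_Xw_Y+2L_{yy}w_Y^2)\,\frac{\ln K}{K^2}.
\]
The simplex in $\R^n$ has width at most $\sqrt{2\ln n}$.
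\item In setting (S), the gap is at most $8\,\omega(D_X/\sqrt K,D_Y/\sqrt K)$. No lower bound on the curvature is needed, and $\omega$ need not be known.
\item In (b), the diameter $D$ of a $\CAT(-\kappa)$ domain can be replaced by $\sqrt{\Lambda/\kappa}$, where $\Lambda=\ln(e+\sqrt\kappa D)$, provided that $K\ge\Lambda^2$.
\end{enumerate}
\item In setting (S) with $\omega(a,b)\le Lab$, we extend the accelerated and the linear rate known from \cite{BCS} to bounded Hadamard spaces and to the full duality gap (Theorem~\ref{thm:sc}).
\item For deterministic methods, we show that the term with $L_{yx}$ in (a) is optimal up to logarithms on simplices of dimension proportional to $K$ (Theorem~\ref{thm:lb1}). For every separately concave modulus, (b) is optimal up to a constant and (c) up to a logarithm, if the dimension is unrestricted (Theorem~\ref{thm:lb2}).
\end{enumerate}
All these statements concern oracle complexity. Computing the centres and the weights takes more work and memory than an iteration of OGAProx.

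\section{Preliminaries}\label{sec:prelim}

We refer to \cite{Bac,BH} for the following facts. A \emph{Hadamard space} is a complete geodesic metric space whose triangles are at least as thin as their Euclidean comparison triangles. It is $\CAT(-\kappa)$, with $\kappa>0$, if the same holds for comparison triangles in the hyperbolic plane of curvature $-\kappa$. Convexity is understood along geodesics, and closed balls are convex. A lower semicontinuous convex function attains its minimum on each nonempty bounded closed convex set.

Let $C$ be nonempty, closed and convex. Every point $o$ has a unique nearest point $p=P_C(o)$ in $C$. For $z\in C$, the angle at $p$ between $o$ and $z$ is at least $\pi/2$ whenever it is defined \cite[II.2.4]{BH}. By comparison and the law of cosines,
\begin{equation}\label{eq:pyth}
d(o,z)^2\ge d(o,p)^2+d(p,z)^2\qquad\forall z\in C,
\end{equation}
and in a $\CAT(-1)$ space
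\begin{equation}\label{eq:hyp}
\cosh d(o,z)\ge\cosh d(o,p)\,\cosh d(p,z)\qquad\forall z\in C.
\end{equation}

Let $\Delta_n$ be the unit simplex in $\R^n$ and let $\lambda\in\Delta_n$. Combining points $z_1,\dots,z_n$ successively along geodesics, we obtain a point $\bigoplus_k\lambda_kz_k$ with $\varphi(\bigoplus_k\lambda_kz_k)\le\sum_k\lambda_k\varphi(z_k)$ for every convex $\varphi$. In a Hilbert space this point is $\sum_k\lambda_kz_k$. The alternative theorem of \cite{FGH} also carries over.

\begin{lemma}\label{lem:alt}
Let $f_1,\dots,f_n$ be real convex functions on a Hadamard space $Z$ with $\max_kf_k\ge V$ on $Z$. Then $\sum_k\lambda_kf_k\ge V$ on $Z$ for some $\lambda\in\Delta_n$.
\end{lemma}

\begin{proof}
The set of all $v\in\R^n$ for which some $z\in Z$ satisfies $f_k(z)\le v_k$ for all $k$ is convex. It is disjoint from the open convex set $(-\infty,V)^n$. A separating functional is nonzero and has nonnegative coefficients. Normalising it gives $\lambda$.
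\end{proof}

In negative curvature, all geodesics from a point to a convex set pass close to the projection.

\begin{lemma}\label{lem:gate}
Let $C$ be a closed convex subset of a complete $\CAT(-1)$ space, let $z\in C$ and $p=P_C(o)$. The point $z'$ of the geodesic $[o,z]$ at distance $d(o,p)$ from $o$ satisfies $d(p,z')\le1$.
\end{lemma}

\begin{proof}
Put $R:=d(o,p)$ and $S:=d(o,z)\ge R$. We may assume $R>0$. Let $\theta$ be the angle at $o$ in the hyperbolic comparison triangle of $o,p,z$. By \eqref{eq:hyp},
\[
\cosh R\cosh S-\sinh R\sinh S\cos\theta=\cosh d(p,z)\le\frac{\cosh S}{\cosh R}.
\]
Hence $\cos\theta\ge\tanh R\coth S\ge\tanh R$. The $\CAT(-1)$ inequality now gives
\[
\cosh d(p,z')\le\cosh^2R-\sinh^2R\cos\theta\le1+e^{-R}\sinh R\tanh R\le\tfrac32<\cosh1.\qedhere
\]
\end{proof}

Let $C\subseteq\R^n$ be nonempty, compact and convex with support function $h_C$, and let $\xi$ be a standard Gaussian vector. The \emph{Gaussian width} and the \emph{Steiner point} of $C$ are
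\[
w(C):=\E\,h_C(\xi),\qquad \operatorname{st}(C):=\E[\xi\,h_C(\xi)]=\E\,\nabla h_C(\xi)\in C.
\]
The second formula for $\operatorname{st}(C)$ follows by Gaussian integration by parts. Comparison with a segment shows that $\operatorname{diam}C\le\sqrt{2\pi}\,w(C)$. The next lemma is a Gaussian form of the estimate in \cite{BKLLS}.

\begin{lemma}\label{lem:steiner}
Let $C'\subseteq C$ be nonempty compact convex sets in $\R^n$ with $\operatorname{diam}C\le D$. If $\norm{\operatorname{st}(C)-\operatorname{st}(C')}>r>0$, then
\[
w(C)-w(C')>\frac{r}{4\sqrt{\ln(2D/r)}}.
\]
\end{lemma}

\begin{proof}
Both Steiner points lie in $C$, so $r<D$. Let $H:=h_C(\xi)-h_{C'}(\xi)\ge0$ and $m:=\E H$. The claim is clear if $m>r$, so assume $m\le r$. The gradient of $h_C-h_{C'}$ is almost everywhere a difference of two points of $C$. The Gaussian Poincar\'e inequality therefore gives $\E H^2\le m^2+D^2\le2D^2$.

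Let $\gamma$ be the component of $\xi$ in the direction of $\operatorname{st}(C)-\operatorname{st}(C')$. For $t\ge0$ we have $\E(\gamma-t)_+^2\le\frac12e^{-t^2/2}$. By the Cauchy--Schwarz inequality,
\[
r<\E[\gamma H]\le tm+\E[(\gamma-t)_+H]\le tm+De^{-t^2/4}.
\]
The choice $t=2\sqrt{\ln(2D/r)}$ yields $m>r/(2t)$.
\end{proof}

\section{Convex-concave setting}\label{sec:cc}

We first analyse the method in terms of $\delta$ and the cutting numbers. We then estimate these quantities and derive the rates.

\subsection{Preliminary considerations}

\begin{lemma}\label{lem:stage}
A stage with radii $(a,b)$ is well defined. With optimal strategies in both games it uses at most $N_X(a)+N_Y(b)$ local steps. It turns a certificate of size $\Gamma$ into one of size at most $\frac34(\Gamma+\delta(a,b))$.
\end{lemma}

\begin{proof}
Let $\Gamma>0$. An answer $\varphi=3-2(U-f)/s$ on $X$ is convex and lower semicontinuous, since $s>0$. From $f(\bar x)\le\Psi(\bar x,y')\le U$ we get $\varphi(\bar x)\le3$. On $B(\hat x,a)$ we have $U-f\le U-l\le s$, hence $\varphi\ge1$. So the answer is admissible. The same holds on $Y$, because $h(\bar y)\ge\Psi(x',\bar y)\ge V$ and $h-V\le s$ on $B(\hat y,b)$. Each local step completes one round of one game, which proves the bound on the number of steps.

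We have $(U-l)+(u-V)\le\Gamma+\delta(a,b)$, and the stage selects the smaller summand. Therefore
\begin{equation}\label{eq:s}
s\le\tfrac12\big(\Gamma+\delta(a,b)\big)
\end{equation}
in every step. Suppose that the game on $X$ ends. For every $x\in X$ some answer is positive at $x$, which means $f_k(x)>U-\frac32s_k\ge V^+$. By Lemma~\ref{lem:alt} the required weights exist. By concavity,
\[
\Psi\Big(x,\bigoplus_k\lambda_ky'_k\Big)\ge\sum_k\lambda_k\Psi(x,y'_k)\ge\sum_k\lambda_kf_k(x)\ge V^+\qquad\forall x\in X.
\]
Thus we obtain a certificate of size $\frac32\max_ks_k$, and \eqref{eq:s} gives the claim. If the game on $Y$ ends, apply the same argument to the functions $-h_k$.
\end{proof}

\begin{theorem}\label{thm:add}
For all $a,b>0$, the two-sided cutting method finds $(\bar x,\bar y)$ with $\Gap(\bar x,\bar y)\le4\delta(a,b)$ using at most
\[
1+9\sum_{i=0}^{I-1}\big(N_X(2^ia)+N_Y(2^ib)\big)
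\]
local steps.
\end{theorem}

\begin{proof}
Put $\delta_i:=\delta(2^ia,2^ib)$. The balls in the initial step are the whole domains, so this step gives a certificate of size at most $\delta_I$. Suppose that $\Gamma\le4\delta_{i+1}\le16\delta_i$ before the stages with index $i$. By Lemma~\ref{lem:stage}, each of them produces a size $\Gamma^+$ with $\Gamma^+-3\delta_i\le\frac34(\Gamma-3\delta_i)$. After nine stages the size is at most $3\delta_i+13(3/4)^9\delta_i\le4\delta_i$. The claim follows by induction.
\end{proof}

If other strategies are used, the theorem holds with their guaranteed numbers of rounds in place of $N_X$ and $N_Y$.

\subsection{Construction of local steps}

In setting (O), the first iteration of OGAProx, started at the centres, is a local step.

\begin{proposition}\label{prop:oga}
In setting (O) there is a local step with error $\delta(a,b)=L_{yx}ab+\frac12L_{yy}b^2$. It evaluates each proximal operator once, $\nabla_y\Phi$ twice and $\Psi$ once.
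\end{proposition}

\begin{proof}
Define step sizes by $1/\tau=L_{yx}b/a$ and $1/\sigma=L_{yx}a/b+L_{yy}$. Let
\[
y':=\prox_{\sigma g}\big(\hat y+\sigma\nabla_y\Phi(\hat x,\hat y)\big),\qquad x':=\prox_{\tau\Phi(\cdot,y')}(\hat x),
\]
and put
\[
v:=\nabla_y\Phi(x',y')-\nabla_y\Phi(\hat x,\hat y),\qquad p:=\frac{\hat x-x'}{\tau},\qquad q:=v+\frac{y'-\hat y}{\sigma}.
\]
By the optimality conditions of the proximal steps, $p$ is a subgradient of $\Psi(\cdot,y')$ at $x'$ and $q$ is a supergradient of $\Psi(x',\cdot)$ at $y'$. We may therefore take
\[
f(x):=\Psi(x',y')+\ip{p}{x-x'},\qquad h(y):=\Psi(x',y')+\ip{q}{y-y'},
\]
with $l:=f(\hat x)-a\norm p$ and $u:=h(\hat y)+b\norm q$. For all $x,y$ in the ambient spaces,
\begin{align*}
h(y)-f(x)={}&\frac1{2\tau}\big(\norm{x-\hat x}^2-\norm{x-x'}^2-\norm{x'-\hat x}^2\big)\\
&+\frac1{2\sigma}\big(\norm{y-\hat y}^2-\norm{y-y'}^2-\norm{y'-\hat y}^2\big)+\ip{v}{y-y'}.
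\end{align*}
By \eqref{eq:lip} and Young's inequality,
\[
\ip{v}{y-y'}\le\frac{L_{yx}b}{2a}\norm{x'-\hat x}^2+\frac{L_{yy}}2\norm{y'-\hat y}^2+\frac1{2\sigma}\norm{y-y'}^2.
\]
Hence $h(y)-f(x)\le\frac1{2\tau}\norm{x-\hat x}^2+\frac1{2\sigma}\norm{y-\hat y}^2$. Maximising over the ambient balls gives $u-l\le\frac{a^2}{2\tau}+\frac{b^2}{2\sigma}=\delta(a,b)$.
\end{proof}

\begin{remark}\label{rem:smooth}
Suppose that each $\Phi(\cdot,y)$ coincides on $X$ with a convex function whose gradient is $L_{xx}$-Lipschitz. As in APD \cite{HA}, we may then use $x':=P_X(\hat x-\tau\nabla_x\Phi(\hat x,y'))$ with $1/\tau=L_{yx}b/a+L_{xx}$. Subtract $\frac12L_{xx}\norm{x'-\hat x}^2$ from $f$. By convexity, the descent lemma and the projection inequality, $f$ is again a minorant of $\Psi(\cdot,y')$ on $X$. The computation above then gives the error $\frac12L_{xx}a^2+L_{yx}ab+\frac12L_{yy}b^2$. So for smooth problems, values and gradients of $\Phi$ suffice.
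\end{remark}

\begin{proposition}\label{prop:sec}
In setting (S) there is a local step with error $\delta=2\omega$ that uses three sections and no knowledge of $\omega$.
\end{proposition}

\begin{proof}
Let $y'$ maximise $\Psi(\hat x,\cdot)$ on $B(\hat y,b)$, and let $x'$ minimise $\Psi(\cdot,y')$ on $B(\hat x,a)$. Take $f:=\Psi(\cdot,y')$, $h:=\Psi(x',\cdot)$, $l:=\Psi(x',y')$ and $u:=\max_{B(\hat y,b)}h$. For $y\in B(\hat y,b)$ we have
\[
\Psi(x',y)-\Psi(x',y')\le\Psi(\hat x,y)-\Psi(\hat x,y')+\omega(a,2b)\le2\omega(a,b).\qedhere
\]
\end{proof}

\subsection{Bounds on the cutting numbers}

\begin{proposition}\label{prop:N}
Let $Z$ be a Hadamard space with diameter $D\in(0,\infty)$ and let $r>0$.
\begin{enumerate}
\item[(a)] We have $N_Z(r)\le\lceil D^2/r^2\rceil$. In particular, $N_Z(r)=1$ for $r\ge D$.
\item[(b)] If $Z$ is a compact convex subset of $\R^n$ and $r<D$, then $N_Z(r)\le\big\lceil\frac{4w(Z)}{r}\sqrt{\ln(2D/r)}\big\rceil$.
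\item[(c)] If $Z$ is $\CAT(-\kappa)$, then $N_Z(r)\le\lceil6\ln(1+\sqrt\kappa D)\rceil\,\lceil4/(\kappa r^2)\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $c_1\in C_0$ and $c_{k+1}:=P_{C_k}(c_k)$. Since $C_k$ is disjoint from $B(c_k,r)$, consecutive centres are more than $r$ apart. If $z\in C_k$, then \eqref{eq:pyth} gives $d(c_{j+1},z)^2<d(c_j,z)^2-r^2$ for $j=1,\dots,k$. Thus
\begin{equation}\label{eq:fejer}
kr^2<d(c_1,z)^2\le D^2.
\end{equation}

(b) Choose $c_{k+1}:=\operatorname{st}(C_k)$. As long as $C_k\ne\emptyset$, we have $c_{k+1}\in C_k$ and therefore $\norm{c_{k+1}-c_k}>r$. Lemma~\ref{lem:steiner} then gives
\[
0\le w(C_k)<w(Z)-\frac{kr}{4\sqrt{\ln(2D/r)}}.
\]

(c) After rescaling the metric we may assume $\kappa=1$. The player proceeds in phases. At the start of a phase let $C$ be the current set, $p:=P_C(o)$ and $R:=d(o,p)$. During the phase the player maintains the auxiliary set of those points of $B(p,2)$ at which all answers of this phase are at most $\frac12$. The first centre is $p$. Each further centre is the projection of the previous one onto the auxiliary set. The phase ends when this set is empty. By the argument for \eqref{eq:fejer}, this takes at most $\lceil4/r^2\rceil$ rounds.

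Suppose that $z\in C$ survives the phase, and put $S:=d(o,z)\ge R$. Let $z''$ be the point of $[o,z]$ at distance $\min\{S,R+1\}$ from $o$. Lemma~\ref{lem:gate} gives $d(p,z'')\le2$. Hence some answer $\varphi$ of this phase satisfies $\varphi(z'')>\frac12$. As $\varphi(z)\le0$, we have $z''\ne z$, that is, $S>R+1$. Convexity and $\varphi(o)\le3$ now yield
\[
\frac12<\varphi(z'')\le3\Big(1-\frac{R+1}{S}\Big),\qquad\text{so}\qquad S+6>\frac65(R+6).
\]
If the game is still running after $j$ phases, it follows that $D+6>6(6/5)^j$. This implies $j<6\ln(1+D)$, which bounds the number of phases.
\end{proof}

\subsection{Convergence results}

Let $K\ge2$ be an integer and let $Z$ be a domain with diameter $D$. We call $\rho$ a \emph{$K$-scale} of $Z$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\rho=D/\sqrt K$;
\item[(b)] $Z$ is a compact convex subset of a Euclidean space and $\rho=w(Z)\sqrt{\ln K}/K$;
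\item[(c)] $Z$ is $\CAT(-\kappa)$, $\Lambda:=\ln(e+\sqrt\kappa D)\le\sqrt K$ and $\rho=\sqrt{\Lambda/(\kappa K)}$.
\end{enumerate}

\begin{theorem}\label{thm:rates}
There is an absolute constant $c$ with the following property. Let $\rho_X$ and $\rho_Y$ be $K$-scales of $X$ and $Y$, possibly of different types. The two-sided cutting method with target radii $(\rho_X,\rho_Y)$ and the strategies of Proposition~\ref{prop:N} uses at most $cK$ local steps. Its output satisfies
\begin{align*}
\Gap(\bar x,\bar y)&\le4L_{yx}\rho_X\rho_Y+2L_{yy}\rho_Y^2&&\text{in setting (O)},\\
\Gap(\bar x,\bar y)&\le8\,\omega(\rho_X,\rho_Y)&&\text{in setting (S)}.
\end{align*}
\end{theorem}

\begin{proof}
The estimates of the gap follow from Theorem~\ref{thm:add} and Propositions~\ref{prop:oga} and~\ref{prop:sec}. It remains to count the steps. In cases (a), (b) and (c), the ratio $D/\rho$ is at most $\sqrt K$, $4K$ and $e^{\sqrt K}\sqrt K$, respectively. Hence $I=\cO(\sqrt K)$ for every combination of types.

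We now sum the bounds of Proposition~\ref{prop:N} over the radii $2^i\rho$ with $0\le i<I$. In case (a) the sum is at most $I+\frac43K$. In case (b) we have $\ln(2D/\rho)\le\ln(8K)\le4\ln K$, so it is at most $I+16K$. In case (c) it is at most
\[
7\Lambda\Big(I+\frac{16K}{3\Lambda}\Big)\le7\sqrt K\,I+38K.
\]
All three bounds are $\cO(K)$.
\end{proof}

\begin{remark}
In setting (O), two scales of type (a) reproduce the order $(L_{yx}D_XD_Y+L_{yy}D_Y^2)/K$ of OGAProx. Two scales of type (b) give the order $\ln K/K^2$. By Remark~\ref{rem:smooth}, the latter also holds for smooth problems with first-order access, with the additional term $2L_{xx}\rho_X^2$.

In setting (S), let $\omega(a,b)\le Lab$ and let both domains be $\CAT(-\kappa)$ with diameter $D$. For $K\ge\Lambda^2$ the gap is at most $8L\Lambda/(\kappa K)$, so the diameter enters only through its logarithm. A complete metric tree is $\CAT(-\kappa)$ for every $\kappa$. Choosing $\kappa$ such that $\Lambda=\sqrt K$ gives a $K$-scale of at most $3De^{-\sqrt K}$. Thus the gap decays like $e^{-\sqrt K}$ as soon as one domain is a tree.
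\end{remark}

\section{(Strongly) convex-strongly concave setting}\label{sec:sc}

A function $\varphi$ on a Hadamard space is \emph{$\mu$-strongly convex} if its restriction to every unit speed geodesic is $\mu$-strongly convex. In particular, its value at the midpoint of $z$ and $z'$ is at most $\frac12\varphi(z)+\frac12\varphi(z')-\frac\mu8d(z,z')^2$. We use this to start the cutting games from smaller sets.

\begin{theorem}\label{thm:sc}
In setting (S), let $\omega(a,b)\le Lab$ with $L>0$, and let $0<\varepsilon\le LD_XD_Y$. Suppose that every $-\Psi(x,\cdot)$ is $\nu$-strongly convex with $\nu>0$. Given these constants, a pair with gap at most $\varepsilon$ can be found with
\[
\cO\Big(\frac{LD_X}{\sqrt{\nu\varepsilon}}+\ln\frac{2LD_XD_Y}{\varepsilon}\Big)
\]
sections. If in addition every $\Psi(\cdot,y)$ is $\mu$-strongly convex with a known $\mu>0$, then
\[
\cO\Big(\Big(1+\frac{L}{\sqrt{\mu\nu}}\Big)\ln\frac{2LD_XD_Y}{\varepsilon}\Big)
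\]
sections suffice. The implied constants are absolute.
\end{theorem}

\begin{proof}
One local step with radii $(D_X,D_Y)$ gives a certificate of size at most $2LD_XD_Y$. In each stage we request two more sections and start the games from
\[
X_0:=\{x\in X:\Psi(x,\bar y)\le U\}\ni\bar x,\qquad Y_0:=\{y\in Y:\Psi(\bar x,y)\ge V\}\ni\bar y.
\]
Outside $X_0$ we have $\Psi(\cdot,\bar y)>U\ge V^+$. The estimate of the size in Lemma~\ref{lem:stage} therefore remains valid if the point $\bar y$ and the function $\Psi(\cdot,\bar y)$ are added to the data in step~3. The same applies to $Y_0$.

Apply strong concavity at the midpoint of two points of $Y_0$ and use $\Psi(\bar x,\cdot)\le U$. This shows that $\operatorname{diam}Y_0\le D'_Y:=\sqrt{8\Gamma/\nu}$. Similarly $\operatorname{diam}X_0\le D'_X$, where $D'_X:=D_X$ in the first case and $D'_X:=\sqrt{8\Gamma/\mu}$ in the second. Choose
\[
n:=\lceil12LD'_XD'_Y/\Gamma\rceil,\qquad a:=D'_X/\sqrt n,\qquad b:=D'_Y/\sqrt n.
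\]
By \eqref{eq:fejer} the stage takes at most $2n$ local steps. Since $\delta(a,b)\le2Lab\le\Gamma/6$, the new size is at most $\frac78\Gamma$.

We stop once $\Gamma\le\varepsilon$, which takes $\cO(\ln(2LD_XD_Y/\varepsilon))$ stages. In the first case $n\le1+34LD_X/\sqrt{\nu\Gamma}$, and the sum of $\Gamma^{-1/2}$ over the stages is $\cO(\varepsilon^{-1/2})$. In the second case $n=\lceil96L/\sqrt{\mu\nu}\rceil$ in every stage.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section a \emph{method} is a deterministic procedure that knows $X$ and $Y$, adaptively requests $K\ge1$ sections and returns some $(\bar x,\bar y)\in X\times Y$. We put $m:=K+1$ and treat $\bar x$ as the $m$-th query. In both proofs the instance is fixed gradually, in such a way that later choices do not change earlier answers.

\subsection{Simplices}

The first bound adapts the classical chain construction of \cite{Nem92,OX}.

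\begin{theorem}\label{thm:lb1}
Let $L>0$ and $X=Y=\Delta_{4(K+1)}$. For every method there is a function $\Psi$, affine in each variable and satisfying \eqref{eq:lip} with $L_{yx}=L$ and $L_{yy}=0$, such that
\[
\Gap(\bar x,\bar y)\ge\frac{L}{8(K+1)^2}.
\]
The same holds for deterministic procedures making $K$ evaluations in setting (O).
\end{theorem}

\begin{proof}
Let $n:=2m$ and $\Pi(z^+,z^-):=z^+-z^-$ for $z^\pm\in\R^n$. Then $\norm\Pi=\sqrt2$, and $\Pi$ maps $\Delta_{2n}$ onto the unit $\ell_1$-ball of $\R^n$. For orthonormal systems $u_1,\dots,u_m$ and $v_1,\dots,v_m$ in $\R^n$, set $v_{m+1}:=0$, $\beta:=1/\sqrt{mn}$ and
\[
\Psi(x,y):=\frac L4\ip{\Pi y}{\varrho(x)},\qquad
\varrho(x):=\sum_{k=1}^m\ip{u_k}{\Pi x}(v_k-v_{k+1})-\beta v_1.
\]
The operator $\sum_k(v_k-v_{k+1})u_k^T$ has norm at most $2$, so \eqref{eq:lip} holds as claimed.

Fix a unit vector $v_1$. When the $t$-th query arrives, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to the images under $\Pi$ of the first $t$ queries. If $t<m$, also choose a unit vector $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and to these images. Each choice involves fewer than $n$ conditions. The $t$-th section depends only on $u_1,\dots,u_t$ and $v_1,\dots,v_t$, even as an affine function on the whole space. It can thus be returned at once, and it also answers an evaluation in setting (O).

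At the end $\ip{u_m}{\Pi\bar x}=0$, so $\ip{\varrho(\bar x)}{\sum_kv_k}=-\beta$. Therefore
\[
\max_{y\in Y}\Psi(\bar x,y)=\frac L4\norm{\varrho(\bar x)}_\infty\ge\frac{L\beta}{4\sqrt{mn}}=\frac L{8m^2}.
\]
The vector $\beta\sum_ku_k$ has Euclidean norm $1/\sqrt n$, so it equals $\Pi x^*$ for some $x^*\in X$. Since $\varrho(x^*)=0$, we have $\Psi(x^*,\bar y)=0$.
\end{proof}

On these simplices, Theorem~\ref{thm:rates} gives the upper bound $\cO(L\ln^2K/K^2)$.

\subsection{Flat and negatively curved spaces}

For general moduli and curved domains we need a nonlinear instance. It is a convex-concave version of the game in which the larger number wins.

\begin{theorem}\label{thm:lb2}
Let $\bar\omega:[0,\infty)^2\to[0,\infty)$ be nondecreasing and concave in each variable, and let $R_X,R_Y>0$. There are Hadamard spaces $X$ and $Y$ with diameters at most $R_X$ and $R_Y$, which are $\CAT(-R_X^{-2})$ and $\CAT(-R_Y^{-2})$, such that the following holds. For every $K$ and every method there is a continuous convex-concave $\Psi$ with $\omega\le\bar\omega$ and
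\[
\Gap(\bar x,\bar y)\ge\frac17\,\bar\omega\Big(\frac{R_X}{4\sqrt{K+1}},\frac{R_Y}{4\sqrt{K+1}}\Big).
\]
The same bound holds on suitable closed convex subsets of a Hilbert space with diameters at most $R_X$ and $R_Y$. In both cases the spaces used are nonseparable.
\end{theorem}

\begin{proof}
Let $J$ be an uncountable set, $Z:=\{z\in\ell_2(J):z\ge0,\ \norm z\le\frac14\}$ and $\alpha:=1/(4\sqrt m)$.

\emph{Step 1: the flat instance.} For distinct $i_1,\dots,i_m\in J$ and $z\in Z$ define $p_0(z):=1$, $p_{m+1}(z):=0$ and
\[
p_k(z):=\min\{1,z_{i_1}/\alpha,\dots,z_{i_k}/\alpha\},\qquad1\le k\le m.
\]
These functions are concave, take values in $[0,1]$ and are nonincreasing in $k$. Put
\begin{equation}\label{eq:psi}
\psi(x,y):=\sum_{k=1}^m\big(p_{k-1}(x)-p_k(x)\big)p_k(y)=p_1(y)-\sum_{k=1}^m\big(p_k(y)-p_{k+1}(y)\big)p_k(x).
\end{equation}
The first expression shows that $0\le\psi\le1$ and that $\psi$ is concave in $y$. The second shows that it is convex in $x$.

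\emph{Step 2: mixed differences.} Fix $x,x',y,y'\in Z$, and put $r:=\min\{1,\norm{x-x'}/\alpha\}$ and $s:=\min\{1,\norm{y-y'}/\alpha\}$. In both sums in \eqref{eq:psi}, the differences in brackets are nonnegative and add up to at most $1$. Hence replacing $x$ by $x'$ changes $\psi$ by at most $r$, and replacing $y$ by $y'$ changes it by at most $s$. We claim that
\begin{equation}\label{eq:mixed}
|\psi(x,y)-\psi(x',y)-\psi(x,y')+\psi(x',y')|\le2rs.
\end{equation}
The left side is at most $2\min\{r,s\}$, which settles the cases $r=1$ and $s=1$.

For the remaining case write $\xi_k:=x_{i_k}/\alpha$, $\eta_k:=y_{i_k}/\alpha$ and $\xi_0=\eta_0:=1$. The orderings of $\xi_0,\dots,\xi_m$ divide the coordinate space into finitely many polyhedra. On each of them $p_k(x)=\xi_{\pi(k)}$ for $0\le k\le m$, with a nondecreasing map $\pi$. The same holds for $\eta$. On a product of two such polyhedra, $\psi$ is affine in each variable.

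The indices $k$ at which a given $\eta_j$ is selected form an interval. In the first sum in \eqref{eq:psi}, the coefficient of $\eta_j$ therefore telescopes to zero or to a difference of two of the $\xi_i$. The second sum gives the analogous statement for the coefficient of each $\xi_i$ with $i\ge1$. So the matrix of the bilinear part has absolute row and column sums at most $2$, and thus spectral norm at most $2$. Split the segments $[x,x']$ and $[y,y']$ into pieces lying in single polyhedra, and add the mixed differences over all pairs of pieces. This gives the bound $2\norm{x-x'}\norm{y-y'}/\alpha^2$ and proves \eqref{eq:mixed}.

\emph{Step 3: the hyperbolic instance.} Let $\chi(z):=(1-\norm z^2)^{-1/2}$. We give $Z$ the metric $d_h$ of the Klein model,
\[
\cosh d_h(z,z')=\chi(z)\chi(z')\big(1-\ip{z}{z'}\big).
\]
The following facts involve finitely many points at a time, so they follow from the finite-dimensional case \cite[I.2, I.6]{BH}. Geodesics are line segments, the $\CAT(-1)$ inequality holds, and $\norm{z-z'}\le d_h(z,z')\le2\norm{z-z'}$ on $Z$. In particular, $(Z,d_h)$ is complete and has diameter at most $1$. The hyperbolic midpoint $z''$ of $z$ and $z'$ satisfies
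\[
\chi(z)(1,z)+\chi(z')(1,z')=2\cosh\big(d_h(z,z')/2\big)\,\chi(z'')(1,z'').
\]
Let $\varphi\ge0$ be continuous and convex in the linear sense. Since $\cosh\ge1$, the last identity gives $2\chi(z'')\varphi(z'')\le\chi(z)\varphi(z)+\chi(z')\varphi(z')$. Thus $\chi\varphi$ is convex with respect to $d_h$.

Put $M:=\sup_Z\chi=4/\sqrt{15}$ and
\[
\Psi_0(x,y):=\chi(x)\chi(y)\psi(x,y)-M\chi(y).
\]
Apply the preceding observation to $\varphi=\psi(\cdot,y)$ and to $\varphi=M-\chi(x)\psi(x,\cdot)$. It shows that $\Psi_0$ is convex-concave with respect to $d_h$. Moreover, $|\chi(x)-\chi(x')|\le r$ and $|\chi(y)-\chi(y')|\le s$. By Step 2 and the product rule for differences, the mixed difference of $\Psi_0$ is at most $(2M^2+2M+1)rs\le6rs$ in absolute value.

Let $X:=(Z,R_Xd_h)$, $Y:=(Z,R_Yd_h)$, $a:=\alpha R_X$, $b:=\alpha R_Y$ and $\Psi:=\frac16\bar\omega(a,b)\Psi_0$. Then $d(x,x')\ge ra$ and $d(y,y')\ge sb$. Since $\bar\omega$ is nonnegative, nondecreasing and separately concave,
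\[
\bar\omega\big(d(x,x'),d(y,y')\big)\ge\bar\omega(ra,sb)\ge rs\,\bar\omega(a,b).
\]
Hence $\omega\le\bar\omega$.

\emph{Step 4: choice of the indices.} Every point of $Z$ has countable support. When the $t$-th query arrives, choose $i_t$ different from $i_1,\dots,i_{t-1}$ and outside the support of this query. Then $p_k$ vanishes at the query for all $k\ge t$. By the first sum in \eqref{eq:psi}, the requested section depends only on $i_1,\dots,i_t$.

At the end $p_m(\bar x)=0$. Let $z^*\in Z$ have the coordinate $\alpha$ at $i_1,\dots,i_m$ and $0$ elsewhere. Then $\psi(\bar x,z^*)=1$ and $\psi(z^*,\bar y)=0$, so
\[
\Psi_0(\bar x,z^*)-\Psi_0(z^*,\bar y)\ge-M(M-1)+M>\tfrac67.
\]
This proves the bound. For the Hilbert case use the norm distance instead of $d_h$, with $\chi\equiv1$ and $M=1$.
\end{proof}

Given a diameter bound $D$ and a curvature bound $-\kappa$, we may take $R=\min\{D,\kappa^{-1/2}\}$ in Theorem~\ref{thm:lb2}. By concavity, multiplying an argument of $\bar\omega$ by $t\ge1$ increases its value by at most the factor $t$. Consequently, the bound of Theorem~\ref{thm:rates} in setting (S) is optimal up to a constant for scales of type (a). Each scale of type (c) with $\sqrt\kappa D\ge1$ loses at most a further factor $\sqrt\Lambda$.

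\section{Examples}\label{sec:ex}

We conclude by stating the guarantees after $\cO(K)$ local steps for three problems. The last two are taken from \cite{BCS}. All simplices below have at least two vertices. We report no numerical experiments.

\subsection{Matrix games}

Let $\Psi(x,y)=\ip{y}{Ax}$ on $\Delta_n\times\Delta_m$, where $A\ne0$ has spectral norm $\norm A$. A local step costs three matrix-vector products, and Theorem~\ref{thm:rates} gives
\[
\Gap(\bar x,\bar y)\le8\norm A\sqrt{\ln n\,\ln m}\ \frac{\ln K}{K^2}.
\]

\subsection{Multi kernel support vector machines}

Here $X=\Delta_d$ holds the weights of $d$ kernels, and $Y$ is the intersection of a box with a hyperplane. We use a scale of type (b) for $X$ and one of type (a) for $Y$. With sections, the gap is
\[
\cO\Big(\frac{L_{yx}D_Y\sqrt{\ln d\,\ln K}}{K^{3/2}}\Big),
\]
even without quadratic regularisation. With OGAProx steps the term $2L_{yy}D_Y^2/K$ has to be added.

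\subsection{Minimax group fairness}

Let $\Psi(x,y)=\sum_{i=1}^my_if_i(x)$ with $y\in\Delta_m$, where $f_i$ is the mean hinge loss of a linear classifier $x\in\R^d$ on the $i$-th group. This coupling is nonsmooth in $x$ and has $L_{yy}=0$. Impose the constraint $\norm x_1\le R$, so that $w(X)\le R\sqrt{2\ln(2d)}$. The analysis in \cite{BCS} then gives a gap of order $L_{yx}R/K$. With the same proximal subproblems, Theorem~\ref{thm:rates} gives
\[
\Gap(\bar x,\bar y)\le8L_{yx}R\sqrt{\ln(2d)\ln m}\ \frac{\ln K}{K^2}.
\]

\begin{remark}
In setting (O), each set $C_k$ is the domain intersected with at most $k$ half-spaces. Exact Steiner points are not needed. If each centre lies in the current set and within $r/2$ of its Steiner point, consecutive Steiner points are still more than $r/2$ apart, which only changes constants. The mean of $N$ maximisers of independent Gaussian linear forms over $C_k$ approximates $\operatorname{st}(C_k)$ with mean squared error at most $D^2/N$. We do not know whether the rate $\ln K/K^2$ can be attained with the memory and the cost per iteration of OGAProx.
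\end{remark}

\end{document}
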